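# Locating the Maximum of a Gauss–Markov Process by Sequential Search: Lower-Order Terms and Continuous Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Let $M$ be the least number of sequential observations that locate, with a fixed probability $r\in(0,1)$, the maximum of $N$ consecutive terms of a stationary Gaussian sequence with covariance $a^{|i-j|}$, $0<a<1$. Hajek proved that $-rN\log a/M\sim\log\log N$. We determine this ratio up to a bounded error. It is $\log\log N-\log^{(6)}N+O(1)$ for $r\le 1/2$ and $\log\log N-(1-\frac1{2r})\log^{(4)}N+O(1)$ for $r>1/2$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. The same expansions hold for locating the maximum of an Ornstein–Uhlenbeck process to within a fixed distance, with error $o(1)$ when $r\le1/2$. In particular, Hajek's continuous-parameter conjecture is true.**

## I. Introduction

Let $(X_i: i\in\mathbb Z)$ be a centered Gaussian sequence with $EX_iX_j=a^{|i-j|}$, where $0<a<1$. A strategy observes the sequence at places $U_1,\dots,U_M$ in $\{1,\dots,N\}$, each chosen from the values seen so far. Let $S$ be the event that it observes the largest of $X_1,\dots,X_N$. Fix $r\in(0,1)$, and let $M_N$ be the least $M$ for which some strategy has $P[S]\ge r$.

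Hajek's theorem [1] is equivalent to the statement that, for every $r$,
$$M_N=\frac{-rN\log a}{(1+o(1))\log\log N}.$$
We find every unbounded term of the denominator. The answer changes form at $r=1/2$. Write $\log^{(k)}$ for the $k$-fold iterated natural logarithm.

**Theorem 1:** For fixed $a$ and $r$, as $N\to\infty$,
$$\frac{-rN\log a}{M_N}=\begin{cases}\log^{(2)}N-\log^{(6)}N+O(1),&0<r\le\frac12,\\[2pt] \log^{(2)}N-\left(1-\frac1{2r}\right)\log^{(4)}N+O(1),&\frac12<r<1.\end{cases}$$
Moreover, put $K_N=(\log^{(2)}N-\log^{(6)}N)/(-2\log a)$. If $r\le1/2$ and $\epsilon>0$, then for $N$ large
$$2\lfloor K_N-\epsilon\rfloor+1-\epsilon\le \frac{rN}{M_N}\le2\lfloor K_N+\epsilon\rfloor+1+\epsilon .$$

Now let $(X_t:t\in\mathbb R)$ be centered, Gaussian and sample continuous, with $EX_sX_t=e^{-\alpha|s-t|}$. Let $t^*$ be the first place where it attains its maximum over $[0,T]$. Let $M(T)$ be the least number of sequential observations in $[0,T]$ from which one can form an estimate $\hat t$ with $P[|\hat t-t^*|\le d]\ge r$. Hajek conjectured that $M(T)\sim\alpha rT/\log\log T$. The next theorem proves this, with lower-order terms.

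**Theorem 2:** For fixed $\alpha>0$, $d>0$ and $r$, as $T\to\infty$,
$$\frac{\alpha rT}{M(T)}=\begin{cases}\log^{(2)}T-\log^{(6)}T+o(1),&0<r\le\frac12,\\[2pt] \log^{(2)}T-\left(1-\frac1{2r}\right)\log^{(4)}T+O(1),&\frac12<r<1.\end{cases}$$

The threshold has an informal explanation. A moderately large observation is weak evidence of a distant peak. An observation made to check it is worth its cost only if it also explores new ground. For $r\le1/2$, unexplored room can be left on both sides of almost every observation. For $r>1/2$ the interval is too short for this. The theorems are purely asymptotic, and we do not identify the bounded term for $r>1/2$.

We know of no earlier sharpening of Hajek's theorem or proof of his conjecture. Sequential search has been studied for the simple random walk by Odlyzko [2], and for Brownian motion on a fixed interval in [3], [4]. Those processes are not stationary, and the answers have a different form.

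Our strategy refines Hajek's plan of a coarse grid followed by local search. Studying a maximum by a change of measure at each possible location is a known method; see Siegmund and Yakir [5]. The shift argument of Section V is a standard kind of anticoncentration argument, as in [6]. The main new steps are the second round of the strategy in Section III and the potential function in Section IV.

## II. The Process Near Its Maximum

We treat the two theorems together. From now on $X$ is the continuous process with $\alpha=1$. The elements of $\Lambda=\{h,2h,\dots,Nh\}$ are called *sites*, and
$$T=Nh,\qquad u=\sqrt{2\log T},\qquad b=\log u,\qquad \lambda=b/4 .$$
For Theorem 1, $h=-\log a$. For Theorem 2, $h=T/\lceil Tu^{10}\rceil$. Throughout, $T$ is large, $Q$ is the standard normal tail, and $C$ denotes constants that do not depend on $T$ or on the strategy.

Let $X^*$ be the maximum over $\Lambda$, attained at $s^*$. Let $X_s^*$ be the maximum over the sites at distance at least $u^2$ from $s$. Let $\nu$ be $h$ times counting measure on $h\mathbb Z$, and put
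$$\langle x\rangle=\nu([-x,x])=h(2\lfloor x/h\rfloor+1).$$

We use two standard facts.

- *Borell–TIS inequality* [7, Theorem 2.1.1]. An almost surely bounded centered Gaussian process $Y$ with variances at most $\sigma^2$ satisfies $P[\sup Y>E\sup Y+x]\le e^{-x^2/2\sigma^2}$ for $x>0$.
- *Shift formula.* If a variable $Y$ is jointly Gaussian with $X$, weighting by $\exp(Y-EY-\frac12\operatorname{var}Y)$ adds $\operatorname{cov}(Y,X_t)$ to $X_t$.

Applying the first on unit intervals gives, for $x\ge C$,
$$P\Big[\max_{[-1,T+1]}|X|>x\Big]\le CTe^{-(x-C)^2/2}.\tag{2.1}$$

Let $P_s$ be the law of $(X_t+ue^{-|t-s|})$, so that $dP_s/dP=e^{uX_s-u^2/2}$. Under both $P$ and $P_s$, the process runs outward from $s$ with the same Markov transitions. Suppose $x\ge0$ and $y\ge x+1$. Given $(X_t:|t-s|\le x)$, the law of $(X_t:|t-s|\ge y)$ is within total variation distance
$$Ce^{x-y}\big(1+|X_{s-x}-ce^{-x}|+|X_{s+x}-ce^{-x}|\big)\tag{2.2}$$
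of its unconditional law under $P$ (with $c=0$) and under $P_s$ (with $c=u$). Indeed, only the laws of the Gaussian pair $X_{s\pm y}$ need be compared. Their covariance matrices are $I+O(e^{2(x-y)})$, and their means are $e^{x-y}X_{s\pm x}$ and $ce^{-y}$. The one-sided version of (2.2) holds for the same reason.

The following lemma says that the maximum resembles a peak planted at a uniformly chosen site. Let $\mathcal O_s=\sigma(X_t:|t-s|\ge\lambda)$.

**Lemma 1:** There is a nonincreasing function $w:\mathbb R\to[0,u^C]$ with the following properties.

a) $Ew(X^*)=1+O(u^{-1/8})$, and $P[w(X_s^*)\ne w(X^*)]\le T^{-1+o(1)}$ uniformly in $s$.

b) Uniformly over families of events $A_s\in\mathcal O_s$,
$$P[A_{s^*}]=\frac1N\sum_{s\in\Lambda}E_s[w(X_s^*);A_s]+O(u^{-1/8}).$$

c) If each $A_s$ depends only on $(X_t:\lambda\le|t-s|\le u)$, then
$$P[A_{s^*}]=\frac1N\sum_{s\in\Lambda}P_s[A_s]+O(u^{-1/8}).$$

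d) With probability $1-O(1/u)$, $X_t>\sqrt u$ at all sites $t$ within $\lambda$ of $s^*$.

*Proof:* Put $v=u-4b/u$. Then $Q(v)\asymp u^3/T$ and $NQ(v)\le u^C$. There are at least $T/(2u^2)$ sites with mutual distances at least $u^2$. By successive conditioning, their values are within total variation $O(Te^{-u^2})=O(1/T)$ of being independent. Hence $P[X^*\le v]=O(1/u)$.

Given $X_s$, the variable $X_t$ is normal with mean $e^{-|t-s|}X_s$ and variance at most one. Thus d) fails with probability at most
$$P[X^*\le v]+NQ(v)(2\lambda/h+1)Q(vu^{-1/4}-\sqrt u)=O(1/u).$$

Let $H_s$ be the event that $X_s>v$, that $X_s\ge X_t$ for all $t\in h\mathbb Z\cap[s-1,s+1]$, and that $|X_{s\pm1}-u/e|\le u^{1/8}$ for both signs. Define
$$w(y)=NP[H_0,\ X_0>y],\qquad H_s'=H_s\cap\{X_s>X_s^*\}.$$
The function $w$ is constant on $(-\infty,v]$. So $w(X_s^*)\ne w(X^*)$ requires a value above $v$ at a site within $u^2$ of $s$. This proves the second part of a).

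We claim that
$$\sum_sP[H_s'\,\triangle\,\{s^*=s\}]=O(1/u).\tag{2.3}$$
Suppose $s^*=s$ and $X^*>v$, but $H_s'$ fails. Then $s$ is within distance one of an end of $\Lambda$, or $X_s>u+1$, or $v<X_s\le u+1$ and a condition on $X_{s\pm1}$ fails. These cases have total probability at most
$$T^{-1+o(1)}+NQ(u+1)+4NQ(v)Q(u^{1/8}-1)=O(1/u).$$
If instead $H_s'$ holds and $s^*\ne s$, then $X_s+X_t>2v$ for some site $t$ with $1<|t-s|<u^2$. There are $T^{1+o(1)}$ such pairs, and each has probability at most $Q(v\sqrt{2/(1+e^{-1})})\le T^{-1.4}$. This proves (2.3).

Call $(X_t:|t-s|\le1)$ the inner piece and $(X_t:|t-s|\ge\lambda)$ the outer piece. Let $\tilde P$ make them independent, with the inner piece distributed as under $P$ and the outer piece as under $P_s$. Then
$$\tilde P[H_s'\cap A_s]=N^{-1}E_s[w(X_s^*);A_s].$$
The laws $P$ and $\tilde P$ differ only in the conditional law of $z=(X_{s-\lambda},X_{s+\lambda})$ given the inner piece. On $H_s$, these two conditional laws are within $O(u^{-1/8})$ by (2.2), and $|z|$ has mean $O(u)$ under each. Also by (2.2), for every $y$,
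$$P[A_s,\ X_s^*<y\mid z]\le P[X_s^*<y]+C(1+|z|)e^{\lambda-u^2}.$$
Integrate this against the absolute difference of the two conditional laws, take $y=X_s$, and average over $H_s$. The result is
$$\big|P[H_s'\cap A_s]-\tilde P[H_s'\cap A_s]\big|\le Cu^{-1/8}N^{-1}Ew(X_s^*)+T^{-2+o(1)}.$$

Put $\bar w=Ew(X^*)$, so that $Ew(X_s^*)=\bar w+O(T^{-1/2})$. Summing over $s$ and using (2.3) gives b) with error $O(u^{-1/8}\bar w+1/u)$. For events as in c), (2.2) with $x=u$, $y=u^2$ and $c=0$ gives
$$E_s[w(X_s^*);A_s]=\bar wP_s[A_s]+O(T^{-1/2}).$$
Taking every $A_s$ to be the sure event yields $|1-\bar w|=O(u^{-1/8}\bar w+1/u)$. This proves a), and b) and c) follow. ∎

Both halves of the proof use the parameters
$$\gamma=c\sqrt{\log b},\qquad g=\log\gamma,\qquad \ell=b-g,\qquad\theta_0=\sqrt{2\log g},$$
with $c=8$ in Section III and $c=1/2$ in Section IV. Note that $ue^{-\ell}=\gamma$. For either value of $c$,
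$$\begin{aligned}2(b-\log\theta_0)&=\log^{(2)}T-\log^{(6)}T+o(1),\\ 2\ell+g/r&=\log^{(2)}T-\left(1-\tfrac1{2r}\right)\log^{(4)}T+O(1).\end{aligned}\tag{2.4}$$
We also fix $\epsilon\in(0,1/2)$.

## III. The Positive Half

Take $\gamma=8\sqrt{\log b}$, and let $\Delta$ be the multiple of $h$ nearest to $4b-g$. The strategy depends on a threshold $\theta$ and an integer $n\asymp T/b$ with $n\Delta+h\le T$. It has four rounds.

1. Observe the sites $h+j\Delta$, $0\le j\le n$. They bound $n$ half-open *cells*.
2. In each cell, let $x$ be the larger end value and let $x'=\min\{\gamma,\max\{1,2x\}\}$. If $x>\theta$, call that end *chosen*, and observe the site of the cell at distance $h\lfloor(\ell+b-\log x')/h\rfloor$ from it.
3. Call a site observed in round 1 or 2 an *alarm* if its value exceeds $\gamma/2$. For each alarm, observe at most ten sites such that every site within $\ell$ of the alarm is within $\lambda$ of one of them.
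4. Observe all sites within $\lambda$ of any site already observed whose value exceeds $\sqrt u$.

Put $p=P[\max(X_0,X_\Delta)>\theta]$. The strategy stops early if it uses up the budget $M=\lfloor n(1+p+b^{-2})\rfloor$.

**Lemma 2:** The parameters can be chosen so that $P[S]\ge r+b^{-2}/2$ and
$$\frac{rT}M\ge\begin{cases}\langle b-\log\theta_0-\epsilon\rangle-o(1),&r\le1/2,\\ 2\ell+g/r-O(1),&r>1/2.\end{cases}$$

*Proof:* Let $Y=X$ under $P$, and let $Y_t=X_t-ue^{-|t-s|}$ under $P_s$. Consider one cell, translated to $[0,\Delta)$. Its round 2 site, if any, is at distance at least $\ell$ from both ends. Given round 1, the value of $Y$ there is normal with variance at most one and mean at most $e^{-\ell}(|Y_0|+|Y_\Delta|)$ in absolute value. So, under either law,
$$\Pr\big[\,|Y_t|\ge\gamma/2\text{ at an end or the round 2 site of the cell}\,\big]=O(b^{-6}).\tag{3.1}$$

The number of observations in round 2 has mean $np$. Its variance is $O(n)$, since the covariances between cells decay geometrically by the one-sided form of (2.2). Round 3 has mean size $O(nb^{-6})$ by (3.1). Round 4 has mean size at most $NQ(\sqrt u)(2\lambda/h+1)=O(nb^{-6})$. By the Chebyshev and Markov inequalities, the budget suffices with probability $1-O(b^{-4})$.

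Say that a site $s$ of a cell is *reached* if it is within $\ell$ of an end or of the round 2 site of that cell. Let $A_s$ be the event that one of these sites is at distance less than $\lambda$ from $s$, or is an alarm within $\ell$ of $s$. For sites outside the cells, let $A_s$ be empty. These events satisfy the hypothesis of Lemma 1c), and (3.1) gives $P_s[A_s]\ge P_s[s\text{ reached}]-O(b^{-6})$.

If $A_{s^*}$ and the event in Lemma 1d) both occur, the four rounds find $s^*$. Therefore
$$P[S]\ge\frac{n\sigma}T-O(b^{-4}),\qquad\text{where }\sigma=h\sum_{s\text{ in one cell}}P_s[s\text{ reached}].\tag{3.2}$$

To estimate $\sigma$, take a site $t\in(\ell,b+2\ell]$ of the cell. It is at distance at least $b+g-h$ from the right end. Let $f(t)$ be the $P_t$-probability that the left end is chosen and
$$b-\log x'\le t\le b-\log x'+2\ell-h.\tag{3.3}$$
On this event $t$ is reached. At most one end is chosen, so by symmetry
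$$\sigma\ge\langle\ell\rangle+2\int_{(\ell,\,b+2\ell]}f\,d\nu.$$
Under $P_t$ the end values are $Y_0+\mu$ and $Y_\Delta+\mu'$, where $\mu=ue^{-t}$ and $\mu'=ue^{t-\Delta}$. Replacing $\mu'$ by zero changes $f(t)$ by $O(\mu')$, and hence changes the integral by $O(e^{-g})$. We make this replacement. Let $1\le\beta\le\gamma$ and $0\le y\le g$.

For $\ell<t\le b-\log\beta$, condition (3.3) holds whenever $2x\ge\mu$. The left end is chosen whenever $Y_0+\mu>\max(Y_\Delta,\theta)$. Thus
$$1-f(t)\le2Q(\mu/2)+Q(\mu-\theta).$$
Let $\delta$ be the $\nu$-integral of the right side over $t\le b-\log\beta$.

For $t>b+y$, replacing $\mu$ by zero as well changes the integral by $O(e^{-y})$. The sites $t>b+y$ satisfying (3.3) have measure at least $2\ell-y-\log x'-2h$. Combining the two ranges gives
$$\sigma\ge\langle b-\log\beta\rangle+p(2\ell-y-2h)-E[\log x';x>\theta]-2\delta-O(e^{-y}).\tag{3.4}$$

*Case $r\le1/2$.* Take $\theta=\theta_0$, $\beta=e^\epsilon\theta_0$ and $y=g$. Then $pg\le2gQ(\theta_0)\to0$ and $\delta=O(1/\beta)\to0$. Since $\log x'\le g$, (3.4) gives $\sigma\ge\sigma_0$, where
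$$\sigma_0=(1+p)\langle b-\log\beta\rangle-o(1).$$
Take $n=\lceil(r+b^{-2})T/\sigma_0\rceil$. Since $\sigma_0\ge2b-o(g)$,
$$n\Delta+h\le\Big(\frac12+b^{-2}\Big)T\,\frac{4b-g+h}{2b-o(g)}+\Delta+h\le T,$$
so the cells fit. Now (3.2) gives the success probability, and $rT/M\ge\sigma_0/(1+p)-o(1)$ is the required bound.

*Case $r>1/2$.* Take $n=\lfloor T/\Delta\rfloor-1$, $\beta=1$ and $y=0$. For $p\in[r-\frac12,r]$ the threshold $\theta$ is bounded, so (3.4) gives $\sigma\ge2b+2p\ell-C$ uniformly. Choose $\theta$ so that
$$n(2b+2p\ell-C)=(r+b^{-2})T.$$
Since $T/n=4b+O(g)$, this means $p=2r-1+O(g/b)$, which lies in the stated range. Again (3.2) gives the success probability, and
$$\frac{rT}M\ge\frac{2b+2p\ell}{1+p}-O(1)=2\ell+\frac{2g}{1+p}-O(1)=2\ell+\frac gr-O(1).\qquad∎$$

## IV. The Negative Half

The converse has two steps. First, the success probability is bounded in terms of the likelihood that a strategy collects near its observations. Second, a potential function limits the amount collected per observation.

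Take $\gamma=\frac12\sqrt{\log b}$, with $g$, $\ell$ and $\theta_0$ redefined accordingly. Consider any strategy with $M\le T/b$ observations, at places we may assume distinct. When $h$ is fixed, the $U_k$ are sites. When $h\to0$, they may be any points of $[0,T]$. All estimates are uniform over strategies, so they also cover randomized ones.

Let $\mathcal F_k$ be generated by the first $k$ observations. Let $B_k$ be the set of sites farther than $\ell$ from all of $U_1,\dots,U_k$, and let $J_k=B_{k-1}\setminus B_k$. Both sets are $\mathcal F_{k-1}$-measurable. Define
$$L_k(s)=E[e^{uX_s-u^2/2}\mid\mathcal F_k],\qquad V=\sum_{k=1}^M\int_{J_k}L_{k-1}\,d\nu .$$

The observed places divide $\mathbb R$ into *gaps*. Given $\mathcal F_k$, the process is Gaussian and different gaps are independent. In a gap $(x,y)$, for $x<s\le t<y$, the conditional mean of $X_s$ and covariance of $X_s,X_t$ are
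$$\frac{X_x\sinh(y-s)+X_y\sinh(s-x)}{\sinh(y-x)},\qquad\frac{2\sinh(s-x)\sinh(y-t)}{\sinh(y-x)}.$$
Unbounded gaps are limiting cases. The covariances are nonnegative, and the coefficients of $X_x$ and $X_y$ are at most $e^{x-s}$ and $e^{s-y}$. Hence, for $s\in B_{k-1}$,
$$L_{k-1}(s)\le\Xi_k:=\exp\Big(2\gamma\max_{j<k}|X_{U_j}|\Big),\qquad E\max_k\Xi_k^2=T^{o(1)}.\tag{4.1}$$
Here $\Xi_1=1$, and the moment bound follows from (2.1).

Gaussian updating gives $L_k=L_{k-1}\xi_k$, where
$$\xi_k(s)=e^{\mu_k(s)Z_k-\mu_k(s)^2/2},\qquad 0\le\mu_k(s)\le ue^{-|s-U_k|}.\tag{4.2}$$
In this formula $Z_k$ is standard normal given $\mathcal F_{k-1}$, and $\mu_k(s)=u\operatorname{cov}(X_s,Z_k\mid\mathcal F_{k-1})$ vanishes outside the gap containing $U_k$.

**Lemma 3:** $P[s^*\notin B_M]\le T^{-1}E[w(X^*)V]+O(u^{-1/8})$.

*Proof:* The event $\{s\in J_k\}$ belongs to $\mathcal O_s$, since on it the first $k-1$ observations are farther than $\ell>\lambda$ from $s$. Given $\mathcal F_{k-1}$, weighting by $e^{uX_s-u^2/2}/L_{k-1}(s)$ adds a nonnegative function to $X$, by the shift formula. This cannot increase $w(X_s^*)$. Thus
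$$E_s[w(X_s^*);s\in J_k]\le E[w(X_s^*)L_{k-1}(s);s\in J_k].$$
Sum over $k$, noting that the events are disjoint. By Lemma 1a), (4.1) and the Cauchy–Schwarz inequality, replacing $w(X_s^*)$ by $w(X^*)$ changes the sum by at most $T^{-1/2+o(1)}$. Now apply Lemma 1b) with $A_s=\{s\notin B_M\}$. ∎

Put $\beta=e^{-\epsilon}\theta_0$ and $\ell'=b-\log\beta$.

**Lemma 4:** Both of the following bounds hold:
$$T\,P[s^*\notin B_M]\le M\big(\langle\ell'\rangle+o(1)\big)+O(Tu^{-1/8}),\tag{4.3}$$
$$T\,P[s^*\notin B_M]\le2\ell M+\frac{gT}{2b}+O(T/b).\tag{4.4}$$

*Proof:* Write $E'$ for expectation given $\mathcal F_{k-1}$, and take norms with respect to $E'$. The $o(1)$ terms below are deterministic and uniform in $k$.

*Step 1: the effect of one observation.* Put $\eta_k=(\xi_k-1)^+$. By (4.2), $E'\eta_k\le1$. Also $\|\xi_k\|_q=e^{(q-1)\mu_k^2/2}$ and $\|\xi_k-1\|_2^2=e^{\mu_k^2}-1$. Using the first identity for $\mu_k\ge1$ and the second for $\mu_k\le1$ gives
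$$\|\eta_k\|_q\le2\mu_ke^{(q-1)\mu_k^2/2},\qquad1\le q\le2.\tag{4.5}$$

For $1\le z\le\gamma$, let $W^\pm(z)$ be the $\nu$-integral of $\eta_k$ over the points farther than $b-\log z$ to the right ($+$) or left ($-$) of $U_k$. Minkowski's inequality gives
$$\|W^\pm(z)\|_q\le Cze^{(q-1)z^2/2}.$$
Write $W^\pm=W^\pm(\gamma)$. Let $\nu^\pm$ be the measure of the points on the given side whose distance from $U_k$ lies in $(\ell,\ell']$. Then $\nu^\pm\ge g-\log\beta-h\ge g/2$. We claim that
$$E'W^\pm\le G:=g+C,\qquad E'(W^\pm-\sqrt b)^+=o(1),\qquad E'(W^\pm-g/2)^+\le\nu^\pm+o(1).\tag{4.6}$$

The first bound follows from $E'W^\pm\le g+h+E'W^\pm(1)$. For the others, use $(W-c)^+\le W^q/c^{q-1}$. With $q=2$ and $e^{\gamma^2}=b^{1/4}$, the second expectation is $O(\gamma^2b^{-1/4})$. With $q=e^\epsilon$,
$$E'(W^\pm(\beta)-g/2)^+\le C\beta^2g^{-(q-1)(1-e^{-\epsilon})}=o(1).$$
Adding $E'[W^\pm-W^\pm(\beta)]\le\nu^\pm$ gives the third bound.

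*Step 2: the potential.* Call a gap *long* if its length is at least $4\ell-2\sqrt b$, and *short* otherwise. Fix $c_0\in\{0,g/2\}$.

Observation $k$ creates a gap on each side of $U_k$. Put $c^\pm=c_0$ if that gap is long and $c^\pm=\sqrt b$ if it is short. To each side we attach a function, called a *credit*. It is the restriction of $\eta_k$ to the points on that side at distance in $(\ell,3b/2]$, multiplied by the largest factor in $[0,1]$ that makes its $\nu$-integral at most $c^\pm$. The credit is cancelled at the first later step that splits the gap on that side of $U_k$ and leaves a short gap next to $U_k$.

Long gaps have length at least $3b$. So a credit stays supported in the gap adjacent to its observation until it is cancelled, and each gap carries at most two credits. Let $F_k$ be one plus the sum of the credits alive after step $k$, and set
$$\Psi_k=\int_{B_k}(L_k-F_k)^+d\nu,\qquad Y_k=\int_{J_k}L_{k-1}\,d\nu+\Psi_k-\Psi_{k-1}.$$
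Since $\Psi_0=0\le\Psi_M$, we have $V\le\sum_kY_k$.

Let $F'$ be $F_{k-1}$ less the credits cancelled at step $k$, and let $D_k$ be the total integral of those credits. Both are $\mathcal F_{k-1}$-measurable. Let $f$ be the sum of the two new credits, so that $F_k=F'+f$ and $0\le f\le\eta_k$.

A surviving credit in the gap of $U_k$ is supported at distance at least $3b/2$ from $U_k$. The set $J_k$ lies in that gap, within $\ell$ of $U_k$. Hence $F'=1$ on $J_k$, and by (4.5)
$$E'\int(F'-1)\eta_k\,d\nu\le4\sqrt b\,u^{-1/2}.$$
We have the pointwise inequalities
$$\begin{aligned}L_{k-1}&\le1+(L_{k-1}-F')^+&&\text{on }J_k,\\ (L_k-F_k)^+&\le(L_{k-1}-F')^+\xi_k+(F'-1)\eta_k+(\eta_k-f)&&\text{on }B_k.\end{aligned}$$
Furthermore,
$$\int_{B_{k-1}}(L_{k-1}-F')^+d\nu\le\Psi_{k-1}+D_k,$$
$$\int(\eta_k-f)\,d\nu\le\sum_\pm(W^\pm-c^\pm)^++\int_{|s-U_k|>3b/2}\eta_k\,d\nu.$$
The last integral has conditional mean $O(u^{-1/2})$. Since $E'\xi_k=1$, these estimates combine to give
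$$E'Y_k\le\nu(J_k)+D_k+\sum_\pm E'(W^\pm-c^\pm)^++o(1).\tag{4.7}$$

*Step 3: summing over observations.* Suppose $U_k$ falls in a short gap. Then $\nu(J_k)\le2\ell-2\sqrt b+h$, $D_k\le2\sqrt b$, and both new gaps are short. By (4.6) and (4.7),
$$E'Y_k\le2\ell+h+o(1).\tag{4.8}$$
Suppose instead that $U_k$ falls in a long gap. Gaps only shrink, so each credit in it has integral at most $c_0$. A side whose new gap is short contributes at most $c_0$ to $D_k$ and $o(1)$ to the sum in (4.7). A side whose new gap is long contributes nothing to $D_k$ and $E'(W^\pm-c_0)^+$ to the sum.

Take $c_0=g/2$. In a long gap each side then contributes at most $\nu^\pm+o(1)$. Together with (4.8), this gives $E'Y_k\le\nu([U_k-\ell',U_k+\ell'])+o(1)$ at every step. Either $U_k$ is a site or $h\to0$, so
$$\sum_kE'Y_k\le M(\langle\ell'\rangle+o(1)).\tag{4.9}$$

Now take $c_0=0$. Suppose $m$ observations fall in long gaps and $n$ long gaps remain at the end. There is one long gap initially, so $m+n-1$ long gaps are created. Write the sum of $\nu(J_k)$ over these $m$ observations as $m(2\ell+h)-y$, where $y\ge0$. By (4.6)–(4.8),
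$$\sum_kE'Y_k\le M(2\ell+h)-y+G(m+n)+o(M).$$
Each of the $n-2$ bounded long gaps that remain contains sites of $B_M$ of measure at least $\kappa=2\ell-2\sqrt b-h$. Therefore
$$m(2\ell+h)-y+(n-2)\kappa\le T,$$
and so $(m+n-2)\kappa\le T+y$. Since $G\le\kappa$ and $M\le T/b$,
$$\sum_kE'Y_k\le M(2\ell+h)+\frac{GT}\kappa+2G+o(M)\le2\ell M+\frac{gT}{2b}+O(T/b).\tag{4.10}$$

*Step 4: removing the weight.* For either value of $c_0$, the definitions give
$$|Y_k|\le\Xi_k\Big(\nu(J_k)+\int_{B_k}|\xi_k-1|\,d\nu\Big)+4\sqrt b .$$
The integral has conditional $L^2$ norm at most $C\gamma e^{\gamma^2/2}=O(b)$. Thus $EY_k^2\le T^{o(1)}$ by (4.1). The martingale sum $R=\sum_k(Y_k-E'Y_k)$ therefore has $ER^2\le T^{1+o(1)}$.

Let $\bar V=O(T)$ be the deterministic bound in (4.9) or (4.10). Then $V\le\bar V+R$, so by Lemma 1a)
$$E[w(X^*)V]\le\bar V\,Ew(X^*)+u^CE|R|\le\bar V+O(Tu^{-1/8}).$$
Lemma 3 completes the proof. ∎

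Suppose now that $P[s^*\notin B_M]\ge r-O(u^{-1/8})$. Since $2b-\langle\ell'\rangle\to\infty$, (4.3) gives $M\ge(r-O(u^{-1/8}))T/(2b)$. Dividing (4.3) and (4.4) by $M$ then yields
$$\frac{rT}M\le\langle b-\log\theta_0+\epsilon\rangle+o(1),\qquad\frac{rT}M\le2\ell+\frac gr+O(1).\tag{4.11}$$

Take $h=-\log a$. Lemma 2 shows that $M_N\le T/b$, and $S$ implies $s^*\notin B_M$. So (4.11) applies with $M=M_N$. Since $T=Nh$ and $\epsilon$ is arbitrarily small, Lemma 2, (4.11) and (2.4) prove Theorem 1.

## V. The Continuous-Parameter Case

Rescaling time replaces $T$ and $d$ by $\alpha T$ and $\alpha d$, and changes the iterated logarithms in Theorem 2 by $o(1)$. So we keep $\alpha=1$. Take $h=T/\lceil Tu^{10}\rceil$.

**Lemma 5:** For fixed $d>0$, $P[|s^*-t^*|>d]=O(u^{-2})$.

*Proof:* We may assume $d\le1$. On $|t-s|\le h$, the increments $X_t-X_s$ have variance at most $2h$ and expected supremum $O(\sqrt h)$. By the Borell–TIS inequality, their supremum exceeds $u^{-3}$ with probability at most $e^{-u^4/C}$. A union bound and (2.1) show that the event
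$$A=\Big\{X_{s^*}\ge X_{t^*}-u^{-3},\ \max_{[-1,T+1]}|X|\le2u\Big\}$$
has probability $1-O(1/T)$.

Divide $[0,T]$ into intervals $I_j$ with lengths between $d/6$ and $d/3$. Let $I_j'$ be the open $d/3$-neighborhood of $I_j$, and put
$$R_j=\max_{I_j}X-\max_{[0,T]\setminus I_j'}X.$$
If $A$ occurs, $s^*\in I_j$ and $|s^*-t^*|>d$, then $-u^{-3}\le R_j\le0$.

Choose a smooth function $\psi$ equal to one on $I_j$ and zero off $I_j'$, with $\psi$ and $\psi''$ bounded in terms of $d$ alone. Subtracting $c\psi$ from $X$ lowers $R_j$ by exactly $c$. The variable $Y=\frac12\int(\psi-\psi'')X\,dt$ satisfies $\operatorname{cov}(Y,X_t)=\psi(t)$. It has bounded variance, and $|Y|\le Cu$ on $A$. By the shift formula, for $0<c\le1/u$,
$$\begin{aligned}P[c-u^{-3}\le R_j\le c]&=E\big[e^{-cY-c^2\operatorname{var}(Y)/2};\,-u^{-3}\le R_j\le0\big]\\&\ge C^{-1}P[A,\ -u^{-3}\le R_j\le0].\end{aligned}$$
For $c=2ku^{-3}$ with $1\le k\le u^2/2$, the events on the left are disjoint, and each implies $t^*\in I_j'$. Hence
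$$P[A,\ -u^{-3}\le R_j\le0]\le Cu^{-2}P[t^*\in I_j'].$$
The sets $I_j'$ have bounded overlap, so summing over $j$ proves the lemma. ∎

Run the strategy of Lemma 2, and let $\hat t$ be the place of the largest observed value. By Lemma 5,
$$P[|\hat t-t^*|\le d]\ge r+b^{-2}/2-O(u^{-2})\ge r.$$
So the bounds of Lemma 2 hold for $rT/M(T)$. In particular, $M(T)+1\le T/b$.

Conversely, take a procedure that succeeds with probability at least $r$ using $M(T)$ observations. We may assume $\hat t\in[0,T]$. Add one observation at $\hat t$. With probability at least $r-O(u^{-2})$ it lies within $2d<\ell$ of $s^*$, so (4.11) holds with $M=M(T)+1$. The extra observation changes $rT/M$ by $o(1)$.

Finally, $h\to0$ gives $\langle x\rangle=2x+o(1)$ uniformly in $x$. Applying (2.4) and letting $\epsilon\to0$ proves Theorem 2.
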